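# Approximation algorithms for the test cover problem with errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the test cover problem one selects a smallest collection of tests that identifies an unknown item among $m$ candidates. Unless P = NP, the best performance ratio attainable in polynomial time is of order $\log m$. We consider the version in which the item is drawn from a given distribution, the tests have costs and conditionally independent random outcomes, and identification may fail with probability $\delta$. For arbitrary such tests and fixed $\delta,\epsilon>0$, we give a greedy algorithm that reaches error probability $(1+\epsilon)\delta$ at $O(\log\log m)$ times the least cost of reaching $\delta$.

If each test is a yes-no question whose answer is reversed with probability between $\eta$ and $1/2$, the dependence on $m$ disappears: a second algorithm has ratio $O(\epsilon^{-1}\log(1/\eta))$. For minimizing the Bayes risk, the test cost plus the expected penalty for an error, it has ratio $\ln(1/\eta)+6$. Both algorithms are randomized, and they run in polynomial time if the costs, the penalty, $1/\delta$, and $1/\epsilon$ are given in unary. Unless NP $\subseteq$ BPP, the orders $\log\log m$ and $\log(1/\eta)$ are best possible, and so is the leading term $\ln(1/\eta)$ for the risk.

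## 1 Introduction

An instance of the *test cover problem with errors* (TCPE) has *items* $1,\dots,m$ with prior probabilities $p_1,\dots,p_m$, and *tests* $1,\dots,n$ with positive integer costs $c_1,\dots,c_n$. When test $j$ is applied to item $i$, its outcome follows a given distribution $P_{j,i}$ on a finite set. Given the item, the outcomes of different tests are independent. A test that may be repeated is listed several times.

A *selection* $S\subseteq\{1,\dots,n\}$ has cost $c(S)=\sum_{j\in S}c_j$ and outcome distributions $P_{S,i}=\prod_{j\in S}P_{j,i}$. If we perform its tests and name the most likely item, we are wrong with probability
$$\mathrm{err}(S)=1-\sum_y\max_i p_iP_{S,i}(y).$$
Given a *tolerance* $\delta\in(0,1)$, we seek a cheapest selection with $\mathrm{err}(S)\le\delta$. We assume that one exists and denote its cost by $\tau^*$. An algorithm has *performance ratio $\rho$ with slack $\epsilon$*, where $0<\epsilon\le1$, if it finds a selection with
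$$c(S)\le\rho\tau^*\qquad\text{and}\qquad\mathrm{err}(S)\le(1+\epsilon)\delta.$$
In the *risk version* we are given an integer penalty $\lambda$ instead of $\delta$, and we minimize the Bayes risk $c(S)+\lambda\,\mathrm{err}(S)$. Here performance ratios have their usual meaning, without slack.

A test is *exact* if it reports whether the item belongs to a given subset. It is *$\eta$-noisy* if this report is reversed with a probability that lies in $[\eta,1/2]$ and may depend on the test. With exact tests, unit costs, a uniform prior, and $\delta<1/m$, the TCPE is the classical test cover problem (TCP).

De Bontridder et al. [5] came to the TCP through the diagnosis of potato diseases and the identification of proteins by antibodies. They showed, using a reduction of Moret & Shapiro [12], that a ratio $o(\log m)$ cannot be attained in polynomial time unless P = NP. Berman, DasGupta & Kao [1] later obtained the ratio $1+\ln m$. Laboratory tests are not exact, however, and some chance of a wrong identification must be accepted. We ask whether the logarithmic barrier then persists. It does not, and we determine what replaces it.

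The TCPE is also the measurement selection problem of pattern recognition, where it has long been known that the individually best tests need not form a best selection [4]. The probability of success is not submodular. For example, if the items are the binary strings of length $L$ and each test reads one bit, then $k$ tests succeed with probability $2^{k-L}$.

Earlier guarantees therefore often concern other objectives. Ye, Mitra & Sundaram [17] treat the error that remains after infinitely many observations. Krause & Guestrin [11] maximize the reduction in entropy, which is submodular. The standard greedy analysis [14] then brings the residual entropy to within an additive constant of that of an optimal selection, at cost $O(\log\log m)\tau^*$. But a selection with error probability $\delta$ can leave an entropy of about $\delta\ln m$, so this controls the error only when $\delta=O(1/\log m)$. For models in which tests are performed sequentially, logarithmic and polylogarithmic guarantees are known [3] [8] [9]. We are not aware of an earlier ratio $o(\log m)$ for the error probability at a fixed tolerance, or for the Bayes risk with noisy tests.

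In Section 2 we consider arbitrary tests. We show that the greedy algorithm for a doubly logarithmic variant of the entropy has ratio $O(\log\log m)$, for fixed tolerance and slack.

In Section 3 we turn to noisy tests and, more generally, to tests with bounded likelihood ratios. We enclose the error probability between two values of one convex function. This leads to ratios that depend on neither $m$, $n$, $\delta$, the prior, nor the costs.

In Section 4 we prove matching lower bounds, which already hold for unit costs and a uniform prior. Table 1 summarizes the results. Finally, Section 5 extends the upper bounds to early stopping and to guarantees for every single item. We make no claims about policies that choose the next test on the basis of earlier outcomes.

| tests | objective | attainable ratio | unattainable unless NP $\subseteq$ BPP |
|---|---|---|---|
| arbitrary | cost, with slack | $O(\log\log m)$ | $(1-\xi)\ln\ln m$, any $\xi>0$ |
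| $\eta$-noisy | cost, with slack | $O(\log(1/\eta))$ | $\ln(1/\eta)-O(1)$ |
| $\eta$-noisy | risk | $\ln(1/\eta)+6$ | $\ln(1/\eta)-3\ln\ln(1/\eta)$ |

Table 1: Performance ratios. In the first two rows, $\delta$ and $\epsilon$ are fixed with $(1+\epsilon)\delta<1$. In the lower bounds, $\eta$ is fixed and sufficiently small.

Throughout, *polynomial time* means time polynomial in the input length, the total cost $C=\sum_jc_j$, the penalty $\lambda$, and the reciprocals of $\delta$, $\epsilon$, and any accuracy parameter $\gamma$. Algorithms are randomized and meet their performance ratios except with exponentially small probability.

## 2 The general TCPE

An *experiment* $W=(W_1,\dots,W_m)$ assigns an outcome distribution to each item. For a distribution $\mu$ on the items, let
$$\mathrm{err}(\mu,W)=1-\sum_y\max_i\mu_iW_i(y),\qquad \mathrm{err}(\mu)=1-\max_i\mu_i .$$
No decision rule, randomized or not, has an error probability below $\mathrm{err}(\mu,W)$.

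Let $\mu^A$ denote the posterior distribution after the tests in $A$ have been performed. It is a random variable, which we can sample in polynomial time. By conditional independence, for all selections $A$ and $S$,
$$\mathbb E\,\mathrm{err}(\mu^A)=\mathrm{err}(A),\qquad \mathbb E\,\mathrm{err}(\mu^A,P_{S\setminus A})=\mathrm{err}(S\cup A)\le\mathrm{err}(S).\tag{1}$$

The divergence $D(P\|Q)=\sum_yP(y)\ln(P(y)/Q(y))$ is additive over products. For any event $E$ and any real $t$, Jensen's inequality gives $tP(E)-D(P\|Q)\le\ln(1+(e^t-1)Q(E))$. Hence
$$D(P\|Q)\ge tP(E)-(e^t-1)Q(E).\tag{2}$$

The greedy algorithms in [1] and [11] measure progress by a form of entropy. We take one more logarithm. Put $\ell(a)=1+\ln(1/a)$ and $\psi(a)=a\ln\ell(a)$, with $\psi(0)=0$, and define
$$\Psi(\mu)=\sum_i\psi(\mu_i),\qquad\Phi(A)=\mathbb E\,\Psi(\mu^A).$$
Since $\psi''(a)=-(\ell(a)^{-1}+\ell(a)^{-2})/a$, the function $\psi$ is concave on $[0,1]$. It follows that $0\le\Psi(\mu)\le\ln(1+\ln m)$.

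The *greedy algorithm* starts with $A=\emptyset$. It repeatedly adds a test $j\notin A$ that maximizes $(\Phi(A)-\Phi(A\cup\{j\}))/c_j$, until the error probability is small enough. The order in which it picks the tests does not depend on the tolerance.

Let $\Delta_j(\mu)$ be the expected decrease of $\Psi$ when test $j$ is applied to an item drawn from $\mu$. In the next two lemmas we disregard items with $\mu_i=0$, and we write $Q_j=\sum_i\mu_iP_{j,i}$.

**Lemma 2.1** $\displaystyle\Delta_j(\mu)\ge\sum_i\frac{\mu_i}{\ell(\mu_i)}D(P_{j,i}\|Q_j).$

PROOF. By concavity of the logarithm, $\ln\ell(b)\le\ln\ell(a)+(\ell(b)-\ell(a))/\ell(a)$. Therefore
$$\psi(b)\le b\ln\ell(a)-\frac{b\ln(b/a)}{\ell(a)}.$$
Take $a=\mu_i$ and $b=\mu_iP_{j,i}(y)/Q_j(y)$, the posterior probability of $i$, where $y$ is drawn from $Q_j$. Then $\mathbb E\,b=\mu_i$ and $\mathbb E\,b\ln(b/a)=\mu_iD(P_{j,i}\|Q_j)$. Sum over $i$. $\square$

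The following lemma takes the place of submodularity. If a set of tests reduces the error probability jointly, then its members reduce $\Psi$ individually. As in converse theorems for channel coding [13], we run the optimal decision rule on outcomes that do not depend on the item.

**Lemma 2.2** *For every distribution $\mu$, every selection $S$, and $0<\theta\le1/8$,*
$$\sum_{j\in S}\Delta_j(\mu)\ge\theta\big((1-8\theta)\,\mathrm{err}(\mu)-\mathrm{err}(\mu,P_S)\big).$$

PROOF. Let item 1 be the most likely one, and put $u=\mathrm{err}(\mu)=1-\mu_1$. Let $E_i$ be the set of outcomes of $S$ on which an optimal rule names $i$. With $Q=\prod_{j\in S}Q_j$, put
$$z_i=P_{S,i}(E_i),\qquad q_i=Q(E_i),\qquad t_i=\theta\ell(\mu_i).$$
Then $\sum_iq_i=1$ and $\sum_i\mu_iz_i=1-\mathrm{err}(\mu,P_S)$.

For $i\ne1$, inequality (2) and $e^t-1\le te^t$ give
$$D(P_{S,i}\|Q)\ge t_i(z_i-e^{t_i}q_i).$$
For $i=1$, apply (2) to the complement of $E_1$ with $t=-t_1$. Since $1-e^{-t}\ge te^{-t}$,
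$$D(P_{S,1}\|Q)\ge t_1\Big(z_1-1+e^{-t_1}\sum_{i\neq1}q_i\Big).$$
By Lemma 2.1 and the additivity of $D$, we obtain
$$\sum_{j\in S}\Delta_j(\mu)\ge\theta\Big(u-\mathrm{err}(\mu,P_S)-\sum_{i\ne1}q_i\big(\mu_ie^{t_i}-\mu_1e^{-t_1}\big)\Big).$$

It remains to show that $\mu_ie^{t_i}-\mu_1e^{-t_1}\le8\theta u$ for $i\ne1$. The weighted inequality of the means gives
$$\mu_ie^{t_i}=\mu_i^{1-\theta}e^\theta\le\mu_i+3\theta.$$
As $\mu_1\ell(\mu_1)\le1$, we also have $\mu_1e^{-t_1}\ge\mu_1(1-t_1)\ge\mu_1-\theta$. Finally, $\mu_i\le\min\{\mu_1,u\}$, so that
$$\mu_i-\mu_1\le\min\{0,2u-1\}\le4\theta(2u-1).$$
Together these bound the difference by $4\theta(2u-1)+4\theta=8\theta u$. $\square$

Let $\Gamma=1+\ln(1+\ln(m/\delta))$.

**Lemma 2.3** *If $\mathrm{err}(A)\ge\delta$, then $\Phi(A)\le\Gamma\,\mathrm{err}(A)$.*

PROOF. With $\mu_1$ and $u$ as above, $\psi(\mu_1)\le\mu_1\ln(1/\mu_1)\le u$. By concavity, the other items contribute at most $m\psi(u/m)$ to $\Psi(\mu)$. Jensen's inequality and (1) now give $\Phi(A)\le\mathrm{err}(A)\big(1+\ln\ell(\mathrm{err}(A)/m)\big)$. $\square$

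The algorithm obtains the numbers it needs by sampling posteriors. It estimates $\mathrm{err}(A)$ to within $\epsilon\delta/4$, and it stops when the estimate is at most $(1+3\epsilon/4)\delta$. It estimates each decrease of $\Phi$ to within $\epsilon^2\delta/(1152C)$. By Hoeffding's inequality, polynomially many samples suffice.

**Theorem 2.1** *For arbitrary tests, the greedy algorithm for the* TCPE *runs in polynomial time and has performance ratio $O(\epsilon^{-2}\,\Gamma\log(2/\delta))$ with slack $\epsilon$. For fixed $\delta$ and $\epsilon$, this is $O(\log\log m)$.*

PROOF. Assume that all estimates are accurate. The algorithm stops at the latest when it has selected all tests, and on stopping $\mathrm{err}(A)\le(1+\epsilon)\delta$. If $\tau^*=0$, it stops at once.

Consider an iteration in which it does not stop. Then $\mathrm{err}(A)\ge(1+\epsilon/2)\delta$, and hence $\delta\le(1-\epsilon/3)\,\mathrm{err}(A)$. Let $S^*$ be an optimal selection. Apply Lemma 2.2 to $\mu^A$ and $S^*\setminus A$ with $\theta=\epsilon/48$, and take expectations using (1):
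$$\sum_{j\in S^*\setminus A}\big(\Phi(A)-\Phi(A\cup\{j\})\big)\ge\frac{\epsilon}{48}\Big(\big(1-\tfrac\epsilon6\big)\mathrm{err}(A)-\delta\Big)\ge\frac{\epsilon^2}{288}\,\mathrm{err}(A).$$
Some test therefore decreases $\Phi$ by at least $\epsilon^2\mathrm{err}(A)/(288\tau^*)$ per unit of cost. The test $j$ chosen from the estimates achieves at least half of this.

By Lemma 2.3 and $\mathrm{err}(A)\ge\delta$, we have $\mathrm{err}(A)\ge(\Phi(A)+\Gamma\delta)/(2\Gamma)$. Thus
$$\Phi(A\cup\{j\})+\Gamma\delta\le\big(\Phi(A)+\Gamma\delta\big)\exp\Big(-\frac{\epsilon^2c_j}{1152\,\Gamma\tau^*}\Big).$$
The quantity $\Phi+\Gamma\delta$ is initially at most $\Gamma(1+\delta)$ and never falls below $\Gamma\delta$. The total cost is therefore at most $1152\,\epsilon^{-2}\Gamma\ln(1+1/\delta)\,\tau^*$. $\square$

## 3 The TCPE with noisy tests

### 3.1 A measure of noise

The Bhattacharyya coefficient $\mathrm{BC}(P,Q)=\sum_y\sqrt{P(y)Q(y)}$ is multiplicative over products. In this section we assume that, for a given number $\kappa\ge1$,
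$$D(P_{j,h}\|P_{j,i})\le\kappa\big(1-\mathrm{BC}(P_{j,h},P_{j,i})\big)\quad\text{for all tests }j\text{ and items }h,i.\tag{3}$$
Running times may depend polynomially on $\kappa$.

For $\eta$-noisy tests we can take $\kappa=4+\ln(1/\eta)$. To see this, let test $j$ separate $h$ from $i$ and be reversed with probability $\eta_j<1/2$; otherwise both sides of (3) vanish. With $v=\ln((1-\eta_j)/\eta_j)$, we have $D=v\tanh(v/2)$ and $\mathrm{BC}=1/\cosh(v/2)$. Hence
$$\frac{D}{1-\mathrm{BC}}=v\coth(v/4)\le4+v.$$

More generally, if $P_{j,h}(y)\le rP_{j,i}(y)$ for all $j,h,i,y$, we can take $\kappa=4+2\ln r$ [15]. This follows from the inequality $a\ln a-a+1\le(2+\ln r)(\sqrt a-1)^2$ for $0\le a\le r$.

### 3.2 A convex relaxation

Haussler & Opper [10] bound the mutual information of an experiment from one side by its pairwise divergences and from the other side by its pairwise Bhattacharyya coefficients. We need a counterpart for the error probability. The union bound over pairs of items will not do, since a good selection may give up on many items that it cannot tell apart. We therefore introduce a variable $z_i$ for the probability that item $i$ is recognized.

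Fix $\theta\in(0,1)$. For $z\in[0,1]$ and real $d$, let
$$\varphi(z,d)=\sup_{t\ge\theta}\frac{tz-d}{e^t-1}.$$
Letting $t\to\infty$ shows that $\varphi\ge0$. For a distribution $\mu$ and an array $d=(d_{hi})_{h\ne i}$, define
$$g(\mu,d)=\min_{z\in[0,1]^m}\ \sum_i\mu_i\max\Big\{1-z_i,\ \sum_{h\ne i}\varphi(z_h,d_{hi})\Big\}.$$
As a supremum of linear functions, $\varphi$ is jointly convex, and so $g$ is convex in $d$. If every entry of $d$ changes by at most $s$, then $g$ changes by at most $ms/\theta$.

**Lemma 3.1** *If $D(W_h\|W_i)\le d_{hi}$ for all $h\ne i$, then $g(\mu,d)\le\mathrm{err}(\mu,W)$.*

PROOF. Let $E_h$ be the set of outcomes on which an optimal rule names $h$, and put $z_h=W_h(E_h)$. By (2), $W_i(E_h)\ge\varphi(z_h,d_{hi})$. Summing over $h\ne i$ gives $1-z_i\ge\sum_{h\ne i}\varphi(z_h,d_{hi})$. This $z$ therefore has objective value $\sum_i\mu_i(1-z_i)=\mathrm{err}(\mu,W)$. $\square$

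A converse holds once the items have been moved further apart.

**Lemma 3.2** *If $d_{hi}\ge0$ and $\mathrm{BC}(W_h,W_i)\le e^{-d_{hi}/\theta}$ for all $h\neq i$, then $(1-\theta)\,\mathrm{err}(\mu,W)\le g(\mu,d)$.*

PROOF. We first show that, for $z\in[0,1]$, $d\ge0$, and $w=\max\{z-\theta,0\}$,
$$\varphi(z,d)\ge we^{-d/\theta}.\tag{4}$$
We may assume $w>0$. Put $q=we^{-d/\theta}$ and $t=\ln(z/q)$. Then $t\ge-\ln(1-\theta/z)\ge\theta$. Using $z=w+\theta$ and $a\ln(a/b)\ge a-b$, we find
$$tz=z\ln\frac zw+w\ln\frac wq+\theta\ln\frac wq\ge(z-w)+(w-q)+d=q(e^t-1)+d.$$
This proves (4).

Now let $z$ attain the minimum in $g(\mu,d)$. Let $u_i$ be the $i$th maximum in the objective, and put $w_i=\max\{z_i-\theta,0\}$. Since $u_i\ge1-z_i$, we have
$$w_i+u_i\ge1-\theta.\tag{5}$$

On outcome $y$, name item $h$ with probability proportional to $w_h\sqrt{W_h(y)}$, or arbitrarily if all these numbers vanish. We analyze this randomized rule by Jensen's inequality, as in [16]. If $w_i>0$, then item $i$ is recognized with probability
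$$\mathbb E_{y\sim W_i}\frac{w_i}{w_i+\sum_{h\ne i}w_h\sqrt{W_h(y)/W_i(y)}}\ \ge\ \frac{w_i}{w_i+\sum_{h\ne i}w_h\mathrm{BC}(W_h,W_i)}\ \ge\ \frac{w_i}{w_i+u_i},$$
where the last step uses (4). By (5), the rule errs on $i$ with probability at most $u_i/(1-\theta)$. If $w_i=0$, the same bound holds, because (5) makes it at least 1. Averaging with weights $\mu_i$ completes the proof. $\square$

### 3.3 Rounding

Let $\alpha=\kappa/\theta$. For $x\in[0,1]^n$, let $R(x)$ be the random selection that contains each test $j$ independently with probability $\min\{1,\alpha x_j\}$. Let $A(x)=\{j:\alpha x_j\ge1\}$.

The tests in $A(x)$ cannot be scaled up by the full factor $\alpha$. We handle them by conditioning on their outcomes, in the spirit of the knapsack cover inequalities of Carr et al. [2]. For any set $A$ of tests, define
$$d^A_{hi}(x)=\sum_{j\notin A}x_jD(P_{j,h}\|P_{j,i}),\qquad G_A(x)=\mathbb E\,g\big(\mu^A,d^A(x)\big).$$
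We write $\mathbf 1_S$ for the incidence vector of $S$.

**Lemma 3.3** (a) *$G_A(\mathbf 1_S)\le\mathrm{err}(S)$ for all $A$ and $S$.*

(b) *$(1-\theta)\,\mathbb E\,\mathrm{err}(R(x))\le G_{A(x)}(x)$ for all $x\in[0,1]^n$.*

PROOF. For (a), apply Lemma 3.1 to $\mu^A$ and $P_{S\setminus A}$, and use (1).

For (b), let $A=A(x)$. Let $W$ be the experiment that draws $R(x)\setminus A$ and reports this set together with the outcomes of its tests. Then $\mathbb E\,\mathrm{err}(R(x))=\mathbb E\,\mathrm{err}(\mu^A,W)$. By (3),
$$\mathrm{BC}(W_h,W_i)=\prod_{j\notin A}\Big(1-\alpha x_j\big(1-\mathrm{BC}(P_{j,h},P_{j,i})\big)\Big)\le e^{-d^A_{hi}(x)/\theta}.$$
Now apply Lemma 3.2. $\square$

Each $G_A$ is convex, but there are exponentially many of these functions, and the one that matters depends on $x$. Since a good selection is good for all of them, online gradient descent can deal with this. For a budget $B$, let
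$$X_B=\Big\{x\in[0,1]^n:\ \sum_jc_jx_j\le B,\ \ x_j=0\text{ if }c_j>B\Big\}.$$

**Lemma 3.4** *Given $B$ and $\gamma>0$, one can compute, in polynomial time (also in $1/\theta$), a random $x\in X_B$ such that*
$$(1-\theta)\,\mathbb E\,\mathrm{err}(R(x))\le\mathrm{err}(S)+\gamma\quad\text{for every }S\text{ with }c(S)\le B.$$

PROOF. We use the following result of Zinkevich [18]. Let $X$ be a closed convex set of diameter at most $\sqrt n$, and let $f_1,\dots,f_T$ be any convex functions with subgradients of norm at most $K$. Start at $x^1\in X$. Obtain $x^{k+1}$ by subtracting from $x^k$ a subgradient of $f_k$ at $x^k$, multiplied by $\sqrt{n/T}/K$, and projecting onto $X$. Then
$$\frac1T\sum_{k=1}^Tf_k(x^k)\le\frac1T\sum_{k=1}^Tf_k(x)+K\sqrt{n/T}\qquad\text{for all }x\in X.\tag{6}$$

Take $X=X_B$ and $x^1=0$. In step $k$, put $A=A(x^k)$, draw a fresh sample $\mu$ of $\mu^A$, and let $f_k(x)=g(\mu,d^A(x))$. All divergences of single tests are at most $\kappa$, so $K=\kappa m\sqrt n/\theta$ will do.

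Conditional on the earlier steps, $f_k(x^k)$ has expectation $G_{A(x^k)}(x^k)$. By Lemma 3.3(a), $f_k(\mathbf 1_S)$ has expectation at most $\mathrm{err}(S)$. Inequality (6) holds for every realization, so we may take expectations in it with $x=\mathbf 1_S$. Output $x^k$ for a uniformly random $k$. By Lemma 3.3(b), the claimed inequality holds with $K\sqrt{n/T}$ in place of $\gamma$, and a polynomial $T$ makes this term at most $\gamma/4$.

It remains to compute subgradients. For $0\le z\le1$ and $0\le d\le\kappa n$, the function $(tz-d)/(e^t-1)$ has a polynomially bounded derivative on $t\ge\theta$, and it is at most $t/(e^t-1)$. We can therefore replace $\varphi$ by the maximum of 0 and polynomially many of its linear functions, and round all coefficients to rationals. This can be done so that $f_k$ changes by at most $\gamma/4$ on $X_B$ and $K$ at most doubles. The modified $f_k(x)$ is the optimum of a linear program in which $x$ occurs only in the right-hand side, and linearly. It is convex, and an optimal dual solution yields a subgradient. Running the method on the modified functions loses at most $\gamma$ in total. $\square$

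**Theorem 3.1** *For tests that satisfy* (3), *the* TCPE *has a polynomial-time algorithm with performance ratio $18\kappa/\epsilon$ and slack $\epsilon$. For $\eta$-noisy tests this is $O(\epsilon^{-1}\log(1/\eta))$.*

PROOF. If $\mathrm{err}(\emptyset)\le\delta$, return $\emptyset$. Otherwise take $\theta=\epsilon/6$ and $\gamma=\theta\delta$, and consider $R=R(x)$ for the vector $x$ of Lemma 3.4 with $B=\tau^*$.

We have $\mathbb E\,\mathrm{err}(R)\le\delta(1+\theta)/(1-\theta)$. By Markov's inequality, with probability at least $\theta/2$,
$$\mathrm{err}(R)\le\frac{(1+\theta)^2}{1-\theta}\,\delta\le(1+4\theta)\delta.$$
Given $x$, the cost $c(R)$ has mean at most $\alpha B$ and variance at most $\alpha B^2$. By Chebyshev's inequality, it exceeds $3\alpha B$ with probability at most $1/(4\alpha)\le\theta/4$. Both bounds therefore hold with probability at least $\theta/4$.

Generate polynomially many independent selections for each $B=1,\dots,C$, and estimate their error probabilities to within $\theta\delta$. Return the cheapest one whose estimate is at most $(1+5\theta)\delta$. Its error probability is at most $(1+\epsilon)\delta$, and its cost is at most $3\alpha\tau^*=18\kappa\tau^*/\epsilon$. $\square$

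**Theorem 3.2** *For tests that satisfy* (3) *and any $\gamma>0$, the risk version has a polynomial-time algorithm with performance ratio $\kappa+1+\gamma$. For $\eta$-noisy tests the ratio $\ln(1/\eta)+6$ is attainable.*

PROOF. Let $S^*$ be optimal, with risk $r^*$. If the empty selection has risk at most 1, it is optimal. We may thus assume $r^*\ge1$.

Take $\theta=\kappa/(\kappa+1)$, so that $\alpha=1/(1-\theta)=\kappa+1$. Apply Lemma 3.4 with $B=c(S^*)$ and accuracy $\gamma/(4\lambda\alpha)$. Then
$$\mathbb E\big[c(R(x))+\lambda\,\mathrm{err}(R(x))\big]\le\alpha\big(c(S^*)+\lambda\,\mathrm{err}(S^*)\big)+\gamma/4\le(\alpha+\gamma/4)r^*.$$
By Markov's inequality, the risk is at most $(\alpha+\gamma/2)r^*$ with probability at least $\gamma/(4\alpha+2\gamma)$. Generate polynomially many selections for each $B=0,\dots,C$, estimate their risks to within $\gamma/4$, and return one with the least estimate. Its risk is at most $(\alpha+\gamma)r^*$. $\square$

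For example, if every answer is reversed with probability $0.1$, then (3) holds with $\kappa=4.4$. The Bayes risk can then be approximated within a factor $5.5$, whatever the number of items.

## 4 Inapproximability

In the *set covering problem* (SCP) we are given $M$ elements and subsets $C_1,\dots,C_N$, and we look for the least number $\sigma$ of subsets that cover all elements. For every $\xi>0$, approximating the SCP within a factor $(1-\xi)\ln M$ is NP-hard [6].

The reduction of [12] and [5] takes many copies of an SCP instance and hides one bit behind each element. We let each item depend on $L$ such bits. A constant probability of success will then require covering all but a fraction $O(1/L)$ of the elements.

Fix $\eta\in[0,1/2)$, let $1\le L\le\log_2M$, and let $k$ be a prime with $M\le k\le2M$. Let $F$ be the field with $k$ elements. For a nonempty set $U$ of elements, we construct a TCPE instance $J(U)$ as follows.

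Choose a map $\pi:F\to U$ under which each element has at least $k/(2|U|)$ preimages. We call the members of $F^2$ *points*. The point $(v,u)$ stands for the element $\pi(u)$ in *copy* $v$. Let $C_{j,v}=\{(v,u):\pi(u)\in C_j\}$.

- The items are the triples $(a,b,s)$ with $a,b\in F^2$ and $s\in\{0,1\}^L$. Their number is $m=k^42^L\le16M^5$, and the prior is uniform.
- For each $j$ and $v$, a test $T_{j,v}$ asks for the parity of the sum of those $s_l$, $1\le l\le L$, for which $a+lb\in C_{j,v}$.
- For each of the $\lceil4\log_2k\rceil$ bits in a binary encoding of $(a,b)$, there are $\lceil\sqrt k\,\rceil$ *auxiliary* tests that ask for this bit.

All costs are 1, and each answer is reversed with probability $\eta$. A selection *covers* the points of $C_{j,v}$ if it contains $T_{j,v}$. Below, $o(1)$ refers to $M\to\infty$.

**Lemma 4.1** (a) *$J(U)$ has a selection of at most $(1+o(1))k\sigma$ tests with error probability at most $L\eta+o(1)$.*

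(b) *If a selection $A$ leaves a fraction $\beta$ of the points uncovered, then $\beta\le6/(L(1-\mathrm{err}(A)))$. If $L=1$, then also $\beta\le2\,\mathrm{err}(A)$.*

PROOF. (a) Select the $o(k)$ auxiliary tests and, in each copy, the tests of an optimal set cover. Majority votes recover $(a,b)$ with probability $1-o(1)$. With probability $1-1/k$, the first coordinate of $b$ is nonzero, and the points $a+lb$ lie in distinct copies. In that case each $s_l$ is the correct answer to a selected test determined by $(a,b)$. The probability that one of these $L$ answers is reversed is at most $L\eta$.

(b) Let $Z$ be the number of indices $l$ for which $a+lb$ is uncovered. The corresponding bits $s_l$ influence no outcome, so $1-\mathrm{err}(A)\le\mathbb E\,2^{-Z}$. For $L=1$ this bound equals $1-\beta/2$.

In general, the points $a+lb$ are uniform and pairwise independent, since $L<k$. Hence $Z$ has mean $L\beta$ and variance at most $L\beta$. For $\beta>0$, Chebyshev's inequality gives
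$$\mathbb E\,2^{-Z}\le\frac4{L\beta}+2^{-L\beta/2}\le\frac6{L\beta}.\qquad\square$$

Partial covers can be combined into a complete one.

**Lemma 4.2** *Let $\xi>0$ be fixed. Let $\beta\in(0,1/3)$ and $\rho$ be given, possibly depending on $M$, with*
$$\ln(1/\beta)=o(\ln M)\qquad\text{and}\qquad\rho\le(1-\xi)\ln(1/(3\beta)).$$
*Suppose that, for large $M$, a polynomial-time algorithm that is told $\sigma$ finds in every $J(U)$ a selection of at most $\rho k\sigma$ tests that leaves at most a fraction $\beta$ of the points uncovered. Then* NP $\subseteq$ BPP.

PROOF. We try all values of $\sigma$ and consider the correct one. Let $U$ be the set of elements not yet covered, and run the algorithm on $J(U)$. Suppose that it selects $n_v$ subsets in copy $v$, and that these miss a fraction $\beta_v$ of $U$. On average over $v$, we have $n_v\le\rho\sigma$ and, by the choice of $\pi$, $\beta_v\le2\beta$.

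Put $h_v=-\ln(\beta_v+\beta)$. By Jensen's inequality, the average of the $h_v$ is at least $\ln(1/(3\beta))>0$. Among the copies with $h_v>0$, choose one that minimizes $n_v/h_v$. It satisfies $n_v\le(1-\xi)\sigma h_v$. Add its subsets to the cover and repeat.

Each round multiplies $|U|$ by at most $e^{-h_v}<1$, so there are at most $M$ rounds. The values $h_v$ of all rounds but the last add up to at most $\ln M$, and the last is at most $\ln(1/\beta)$. We obtain a set cover of size at most $(1-\xi+o(1))\sigma\ln M$. The conclusion follows from [6]. $\square$

**Theorem 4.1** *Fix $\delta$ and $\epsilon$ with $(1+\epsilon)\delta<1$. Unless* NP $\subseteq$ BPP, *the following statements hold, even for unit costs and a uniform prior.*

(a) *For any $\xi>0$, the* TCPE *with exact tests has no polynomial-time algorithm with performance ratio $(1-\xi)\ln\ln m$ and slack $\epsilon$.*

(b) *There is a constant $K=K(\delta,\epsilon)$ such that, for every sufficiently small fixed $\eta>0$, the* TCPE *with $\eta$-noisy tests has no polynomial-time algorithm with performance ratio $\ln(1/\eta)-K$ and slack $\epsilon$.*

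PROOF. For (a), take $\eta=0$ and $L=\lfloor\log_2M\rfloor$. For (b), take $L=\lfloor\delta/(2\eta)\rfloor$. In both cases Lemma 4.1(a) gives $\tau^*\le(1+o(1))k\sigma$.

By Lemma 4.1(b), a selection with error probability at most $(1+\epsilon)\delta$ leaves at most a fraction
$$\beta=\frac{6}{L(1-(1+\epsilon)\delta)}$$
of the points uncovered. Now $\ln(1/(3\beta))=\ln L-O(1)$. This equals $(1-o(1))\ln\ln m$ in case (a) and $\ln(1/\eta)-O(1)$ in case (b). An algorithm with the stated ratio would therefore satisfy the hypothesis of Lemma 4.2. $\square$

**Theorem 4.2** *Unless* NP $\subseteq$ BPP, *for every sufficiently small fixed $\eta>0$, the risk version with $\eta$-noisy tests, unit costs, and a uniform prior has no polynomial-time algorithm with performance ratio $\ln(1/\eta)-3\ln\ln(1/\eta)$.*

PROOF. Write $H=\ln(1/\eta)$, and suppose that the ratio $r=H-3\ln H$ is attainable. Take $L=1$ and $\lambda=\lceil k\sigma/(\eta H)\rceil$. By Lemma 4.1(a), the optimal risk is at most $(1+1/H+o(1))k\sigma$.

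For large $M$, the algorithm thus finds a selection of risk at most $(r+2)k\sigma$. It has at most $(r+2)k\sigma$ tests and error probability at most $(r+2)\eta H\le\eta H^2$. By Lemma 4.1(b), it leaves at most a fraction $\beta=2\eta H^2$ of the points uncovered. For small $\eta$,
$$\ln(1/(3\beta))=H-2\ln H-\ln6>r+2,$$
and Lemma 4.2 applies. $\square$

## 5 Early stopping and guarantees for every item

We close with two consequences of the upper bounds. Let $\rho$ denote the ratio of Theorem 2.1 or, for tests that satisfy (3), that of Theorem 3.1.

Gan, Jia & Li [8] study policies that perform tests in a fixed order but decide from the outcomes when to stop. For a fixed tolerance and slack, our selections compete with these policies as well.

**Theorem 5.1** *Suppose that some policy with a fixed order of tests has expected cost $\tau$ and error probability at most $\delta$. Then one can find in polynomial time a selection with cost at most $\rho\tau/(\epsilon\delta)$ and error probability at most $(1+\epsilon)^2\delta$.*

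PROOF. We may assume $(1+\epsilon)\delta<1$. Let $S$ be the longest initial segment of the order that costs at most $\tau/(\epsilon\delta)$. By Markov's inequality, the policy goes beyond $S$ with probability at most $\epsilon\delta$. Hence $\mathrm{err}(S)\le(1+\epsilon)\delta$. Run the algorithm with this tolerance. $\square$

Our error probabilities are averages over the prior. If the selection itself may be random, no prior is needed.

**Theorem 5.2** *Suppose that some selection of cost $\tau$ has a decision rule that errs with probability at most $\delta$ on every item. Then one can find in polynomial time a list of selections with decision rules, each of cost at most $\rho\tau$, such that a uniformly random member of the list errs with probability at most $(1+2\epsilon)\delta$ on every item.*

PROOF. For every prior we have $\tau^*\le\tau$. For every prior, our algorithm therefore supplies a selection of cost at most $\rho\tau$ and a rule whose average error is at most $(1+\epsilon)\delta$.

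Choose successive priors by the multiplicative weights method [7]. The payoff of an item is its error probability under the current rule, estimated by sampling to within $\epsilon\delta/4$. After $T$ rounds, the average payoff of any item exceeds the average of the expected payoffs under the priors by $O(\sqrt{(\log m)/T})$. A polynomial $T$ makes this at most $\epsilon\delta/2$. $\square$

The random choice in Theorem 5.2 cannot be avoided. Consider $J(U)$ with $L=1$, with $U$ the set of all elements, and with fixed $\eta<\delta<1/2$. The selection of Lemma 4.1(a) errs with probability at most $\eta+o(1)$ on every item. A fixed selection that errs with probability below $1/2$ on every item must cover all points, and so it contains a set cover in each copy. For that requirement, the logarithmic lower bound of [5] remains in force.
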